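\documentclass[10pt]{article}
\usepackage[a4paper,textwidth=6.5in,top=1in,bottom=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem*{thmAinf}{Theorem A (informal)}
\newtheorem*{thmBinf}{Theorem B (informal)}
\newtheorem*{thmCinf}{Theorem C (informal)}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\Qs}{\mathcal{Q}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Wc}{\mathcal{W}}
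\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Ct}{\mathsf{C}}
\newcommand{\Dp}{\mathsf{D}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Real}{Re}
\renewcommand{\Re}{\Real}

\title{Traps of sliced $\mathcal W_1$ tomography: universality and spurious local minima at every finite rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pure state of light can be reconstructed from homodyne data by minimizing the $L^q$ norm, over directions, of the 1-Wasserstein distances between quadrature distributions. Earlier work (Kajisa, 2026) excluded spurious stationary points close to the target and, for $q=\infty$, at points of differentiability. It left the global landscape open. We show that the landscape is not benign and that no finite overparameterization repairs it. Theorem~A is a universality theorem. For one mode and every $q\in[1,\infty]$, every finite phase retrieval problem with nonzero data, together with all its rank-$r$ relaxations, is reproduced in the sublevel sets of the loss of a suitable target. Hence, for every $r$, the loss can have spurious local minima over the states of rank at most $r$, behind barriers that exceed their loss by any prescribed factor. The proof uses Besicovitch sets to build waves that interfere with the rest of the state only at prescribed places. Theorem~B shows that a Baire-generic target has such minima at every rank and that they accumulate at the target. Theorem~C shows that, for all $q$ and $r$, they can also be almost orthogonal to the target. One mode suffices for this when $q>r$. The barriers confine descent for networks of Gaussian units of every large width. For $q=\infty$, a large three-component cat state is already an example.
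\end{abstract}

\section{Introduction}\label{sec:intro}

Homodyne detection of $n$ optical modes gives access, for every unit vector $\theta\in\R^{2n}$, to the law $\Pm^\theta_\phi$ of the quadrature $X_\theta$ in the state $\phi$. These laws, called the slices, determine the state. One way to invert them is to choose a model $\psi$ for the wave function and to run a descent method on
\[
\Lc_q(\psi):=\big\|\theta\mapsto\Wc_1(\Pm^\theta_\psi,\Pm^\theta_\phi)\big\|_{L^q(S^{2n-1})}\qquad(1\le q\le\infty).
\]
This is the sliced $\Wc_1$ loss for $q=1$ and the max-sliced loss for $q=\infty$. Whether descent can be trusted depends on the landscape of $\Lc_q$.

\citet{kajisaA} introduced the loss with $q=\infty$ and proved, for one mode and under an idealized overparameterization hypothesis, that its differentiable critical points are global minimizers. \citet{kajisaB} obtained the same conclusion for limits of stationary points of Gaussian networks of growing width. That paper also showed, for every $q$ and under exponential moment bounds, that a small neighborhood of the target contains no other such limit. What happens farther away is left open there (Section~7), at nondifferentiable points for $q=\infty$ and at all points for $q<\infty$.

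There are two reasons to hope for a global guarantee. A wide network approximates every wave function, so the parameterization should cause no harm. Also, the loss is convex in the density operator, so one can attach an ancilla of dimension $r$ and optimize over states of rank at most $r$. In several related problems a small $r$ removes all spurious local minima. We prove that neither device suffices here, for any $q$.

\subsection{Main results}

An $H$-trap is an open set of states, at positive distance from the target, that contains a state whose loss is less than $1/H$ times the least loss on its boundary (Definition~\ref{def:trap}). Every trap contains a spurious local minimizer. Traps are sets of states, so they do not depend on how the states are parameterized.

\begin{thmAinf}
Let $n=1$ and $1\le q\le\infty$, and take any finite phase retrieval problem with nonzero data. There are a Schwartz target and a level $b$ such that, for all ranks $r$ at once, every rank-$r$ solution of the problem gives a state of loss much smaller than $b$, and every state of loss at most $b$ encodes an approximate solution. In particular, for all $r$ and $H$, some target has an $H$-trap of rank $r$.
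\end{thmAinf}

\paragraph{Sketch of the proof of Theorem~A.}
The slices are the position densities of the free Schr\"odinger evolution $U_t\phi$. We begin with components $\chi_1,\dots,\chi_m$ of widely separated momenta. The loss fixes each of them up to a unit vector $z_j\in\C^r$, and it hardly depends on these vectors. We then add a probe, which is a narrow and very fast wave with profile $g$ and with its own unit vector $y$. As the probe sweeps across the line, the cost of its interference with the other components is governed by the $L^q$ norm of
\[
s\ \longmapsto\ \|U_sg\|_1\sum_j(y^*z_j-1)\chi_j(s).
\]
By arranging the wave packets of $g$ along a Besicovitch set, we concentrate the weight $\|U_sg\|_1$ on prescribed short intervals. The probe then imposes prescribed linear equations on the numbers $y^*z_j$ and almost nothing else. With $m$ probes we impose any linear system on the $z_j$ that the target itself satisfies.

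\begin{thmBinf}
Let $n=1$. For $q<\infty$, a Baire-generic target of finite energy has $H$-traps of rank $r$ for all $H$ and $r$, and spurious local minimizers of every rank accumulate at the target. For $q=\infty$ the same holds in slightly larger moment spaces.
\end{thmBinf}

\paragraph{Sketch of the proof of Theorem~B.}
We add to a given target a copy of the target of Theorem~A, with amplitude $\epsilon$ and at distance $R$ in phase space. The barriers of the copy are of order $\epsilon^2$, its interference with the given target costs $\epsilon R^{-1-1/q}$, and its energy is of order $\epsilon^2R^2$. For $q<\infty$ the interference can be made negligible while the energy tends to zero.

\begin{thmCinf}
For all $q$, $r$, and $H$, there is a target with an $H$-trap of rank $r$ whose minimizers are almost orthogonal to the target. If $q>r$, one mode suffices. If $q<\infty$, every sufficiently large number of modes does.
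\end{thmCinf}

\paragraph{Sketch of the proof of Theorem~C.}
For components far apart in the plane, the rescaled loss converges to a synchronization energy on the unit sphere of $\C^r$. For $q>1$ we can prescribe its weights, and for $q>r$ a topological degree confines descent. With many modes, the leading orders of the loss only compare moments of bounded degree. We construct a superposition of Fock states for which this moment problem has a second family of solutions, orthogonal to the target.

\subsection{Finite width and an example}

A trap of rank one confines descent for the networks of \citet{kajisaB} at every sufficiently large width (Proposition~\ref{prop:net}). For $q=\infty$, a three-component cat state of large amplitude has traps around the two orthogonal states into which it is taken by the loss of one or two photons (Proposition~\ref{prop:cat}).

These are existence results, and we do not estimate how often a random initialization is trapped. The targets of Theorem~A have extremely large energy, and their traps lie at small infidelity. Theorem~C and the cat state give errors of order one. Whether such errors occur for one mode when $q\le r$ remains open.

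\subsection{Related work}

\paragraph{Overparameterization and landscapes.}
Optimizing over purifications is the method of \citet{bm}. For Gaussian phase retrieval the landscape is benign already at rank one \citep{sun}. Overparameterization gives benign landscapes for coded diffraction patterns \citep{cai}, and a constant rank suffices for noiseless synchronization on every connected graph \citep{markdahl,mcrae}. Failures at large rank are known for semidefinite programs with a specially chosen cost \citep{ww,ocarroll}. In Theorems~A and~B the measurements and the loss are fixed, the data are exact and determine the target among all states, and only the target is chosen. Traps are a quantitative form of the spurious valleys of \citet{venturi}.

\paragraph{Sliced losses.}
The closest works are \citet{kajisaA,kajisaB}. For qubits, \citet{kajisaC} reports experiments in which a max-sliced loss avoids local minima that catch least squares. Stable spurious critical points of the classical sliced Wasserstein loss are constructed in the preprint \citet{swcrit}. That problem concerns transport of probability measures and involves neither interference nor a rank constraint.

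\paragraph{Phase retrieval and harmonic analysis.}
Weakly determined phases between separated components are the known source of instability in Gabor phase retrieval \citep{adgy,grohs}. The one-mode traps of Theorem~C descend from the twisted states of Kuramoto rings \citep{wiley}, and the use of the degree under a supercritical energy bound is standard for harmonic maps \citep{white}. Piling up wave packets along a Besicovitch set is the idea of \citet{fefferman}, and our set is a variant of digit constructions such as that of \citet{sawyer}. Our lower bounds use the inversion formula that underlies pattern functions \citep{dariano}. The form of Theorem~A is modeled on universality theorems for linkages \citep{km}.

\subsection{Organization}

Section~\ref{sec:setup} fixes the setting and Section~\ref{sec:results} states the theorems. Section~\ref{sec:finite} treats networks and the cat state. The proofs for these two sections are in Sections~\ref{sec:proofs} and~\ref{sec:proofs4}, and Section~\ref{sec:discussion} is a discussion.

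\section{Setting}\label{sec:setup}

\subsection{Slices}

We write $\Sc$ for the Schwartz space, $h_k$ for the Hermite functions, $\hat a_j$ for the annihilation operators, and $\hat N=\sum_j\hat N_j$ for the photon number. Let $\Qs_\beta$ be the domain of $(1+\hat N)^{\beta/2}$, with its natural norm. Thus $\Qs_1$ is the space of finite energy. An unmarked norm is an $L^2$ norm.

Let $S_r$ be the unit sphere of $\C^r$ and $\St_r$ the unit sphere of $L^2(\R^n;\C^r)$. A function $\psi=(\psi_1,\dots,\psi_r)$ represents the operator $\rho_\psi:=\sum_a|\psi_a\rangle\langle\psi_a|$, so $\St_r$ parameterizes all states of rank at most $r$. For scalar $u,v$ we put $\ip u\psi:=\int\bar u\psi\in\C^r$. Then
\[
\ip u{\rho_\psi v}=\ip v\psi^*\ip u\psi .
\]
The target $\phi$ is scalar. In $\St_r$ it is represented by the vectors $\phi z$ with $z\in S_r$, and the fidelity of $\psi$ is $|\ip\phi\psi|^2$.

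For $\xi\in\R^{2n}$ put $X_\xi:=\sum_j(\xi_jx_j+\xi_{n+j}p_j)$, where $p_j=-i\partial_j$, and $V(\xi):=e^{iX_\xi}$. For $\theta\in S^{2n-1}$, the slice $\Pm^\theta_\psi$ is the measure on $\R$ with characteristic function $k\mapsto\tr(\rho_\psi V(k\theta))$. Its distribution function is $F^\theta_\psi$. For $n=1$, the displacement by $(x_0,p_0)$ is $\Dp(x_0,p_0):=V(p_0,-x_0)$.

\subsection{Loss}

It is convenient to allow any pair $\psi,\phi$ with $\|\psi\|=\|\phi\|$. With $\varsigma$ the uniform probability measure on $S^{2n-1}$, put
\[
\Wc_\theta(\psi,\phi):=\int_\R|F^\theta_\psi-F^\theta_\phi|\,ds,\qquad\Lc_q(\psi,\phi):=\|\Wc_\theta(\psi,\phi)\|_{L^q(\varsigma)}\in[0,\infty].
\]
The second argument is dropped when it is the target. By Fatou's lemma $\Wc_\theta$ is lower semicontinuous in $\theta$, so $\Lc_\infty$ is also its supremum. For slices with finite first moments, $\Wc_\theta$ is the supremum of $\int\mu\,d(\Pm^\theta_\psi-\Pm^\theta_\phi)$ over the 1-Lipschitz potentials $\mu$ with $\mu(0)=0$.

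The loss satisfies the triangle inequality, is homogeneous of degree two, and is unchanged when both states are displaced in the same way. Since $|\mu(X_\theta)|\le|X_\theta|\le(2\hat N+n)^{1/2}$, we have
\begin{equation}\label{eq:cont}
\Lc_q(\psi,\psi')\le C_n\|\psi-\psi'\|_{\Qs_{1/2}}\|\psi+\psi'\|_{\Qs_{1/2}} .
\end{equation}
Throughout, $\Delta:=\rho_\psi-\rho_\phi$ and $Z(\xi):=\tr(\Delta V(\xi))$. An integration by parts and the Moyal identity \citep[Proposition~1.42]{folland} give
\begin{equation}\label{eq:moyal}
|Z(k\theta)|\le|k|\,\Wc_\theta(\psi,\phi),\qquad\ip u{\Delta v}=(2\pi)^{-n}\int_{\R^{2n}}Z(\xi)\ip u{V(-\xi)v}\,d\xi .
\end{equation}

\begin{lemma}[Sublevel sets]\label{lem:compact}
Let $\phi\in\Qs_{1/2}$ be a unit vector. For every $b<\infty$, the set $\{\psi\in\St_r:\Lc_q(\psi)\le b\}$ is compact. The zeros of $\Lc_q$ are the vectors $\phi z$ with $z\in S_r$.
\end{lemma}

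\begin{proof}
Norm convergence of states implies uniform convergence of the distribution functions, so the set is closed by Fatou's lemma. Put $m_\psi(\theta):=\int|s|\,d\Pm^\theta_\psi$. Then $m_\psi\le m_\phi+\Wc_\theta(\psi)$ and $\|V(k\theta)\psi-\psi\|^2\le2|k|\,m_\psi(\theta)$. Let $K_\epsilon$ be the mean of $V(\epsilon\xi)$ over a standard Gaussian $\xi$. It is a Hilbert--Schmidt operator by the Moyal identity, and $\|K_\epsilon\psi-\psi\|^2\le C\epsilon$ uniformly on the set. Hence the set is totally bounded. Finally, if $\Lc_q(\psi)=0$, then $\Delta=0$ by \eqref{eq:moyal}.
\end{proof}

\subsection{Networks}

Fix $\sigma>0$ and put $\varphi_c(x):=\exp(-|x-c|^2/2\sigma^2)$. A network of width $m$ has parameter $\omega=(a,c)\in\C^m\times(\R^n)^m$. Its state $\psi_\omega\in\St_1$ is the normalization of $\sum_ja_j\varphi_{c_j}$, which is required to be nonzero.

\subsection{Traps}

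\begin{definition}[Traps]\label{def:trap}
Let $\phi\in\Qs_{1/2}$ be a unit vector and $H>1$. An \emph{$H$-trap of rank $r$} is an open set $\Uc\subset\St_r$ whose closure contains no vector $\phi z$, together with a Schwartz function $\psi_0\in\Uc$, called its base point, such that
\[
H\,\Lc_q(\psi_0)<\inf_{\partial\Uc}\Lc_q .
\]
The set of minimizers of $\Lc_q$ on $\overline\Uc$ is the \emph{floor} of the trap.
\end{definition}

By Lemma~\ref{lem:compact}, the floor is a nonempty subset of $\Uc$. Its elements are local minimizers of $\Lc_q$ on $\St_r$ with positive loss. Along any continuous path from $\psi_0$ to the target, the loss exceeds $H\Lc_q(\psi_0)$ at some point. By \eqref{eq:cont}, an $H$-trap for $\phi$ is also an $H$-trap for all targets close to $\phi$ in $\Qs_{1/2}$.

\section{Main results}\label{sec:results}

Let $A\in\C^{l\times m}$ satisfy $A\mathbf 1=0$, where $\mathbf 1=(1,\dots,1)$, and put
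\[
\Zc_r:=\Big\{z=(z_1,\dots,z_m)\in S_r^m:\ (Az)_\nu:=\sum_jA_{\nu j}z_j=0\quad(1\le\nu\le l)\Big\}.
\]
This is a normal form for phase retrieval. Suppose that $b_1,\dots,b_m$ span $\C^d$ and that $x_0\in\C^d$ satisfies $b_j^*x_0\ne0$ for all $j$. Choose $A$ with kernel $\{(b_j^*x/b_j^*x_0)_j:x\in\C^d\}$. Then $\Zc_r$ is a linear copy of the set of all $X\in\C^{d\times r}$ with $|b_j^*X|=|b_j^*x_0|$ for all $j$.

\begin{lemma}[A disconnected solution set]\label{lem:disc}
For every $r$ there is a matrix $A$ with $A\mathbf 1=0$ and with no zero column such that $\Zc_r=\Zc'\cup\Zc''$, where $\Zc''$ is the set of constant configurations and $\Zc'$ is a nonempty compact set on which $\sum_jz_j=0$.
\end{lemma}

\begin{mainthm}[Universality]\label{thm:A}
Let $n=1$, $1\le q\le\infty$, $A\mathbf 1=0$, and $\delta>0$. There are orthogonal functions $\phi_1,\dots,\phi_m\in\Sc$ whose sum $\phi$ is a unit vector, functions $v_1,\dots,v_m\in\Sc$ with $\ip{v_j}{\phi_k}=\delta_{jk}$, and $b>0$, such that the following hold for the target $\phi$ and every $r\ge1$.
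\begin{enumerate}
\item[(i)] If $z\in\Zc_r$, then $\Lc_q(\sum_j\phi_jz_j)\le\delta b$.
\item[(ii)] If $\psi\in\St_r$ and $\Lc_q(\psi)\le b$, then $y(\psi):=(\ip{v_j}\psi)_j$ satisfies $\dist(y(\psi),\Zc_r)\le\delta$.
\end{enumerate}
In particular, for all $r$ and $H$, there are Schwartz targets with any prescribed finite number of disjoint $H$-traps of rank $r$.
\end{mainthm}

Note that $y(\sum_j\phi_jz_j)=z$, and that a compact real algebraic set is a retract of a neighborhood. For fixed $r$ and small $\delta$, a copy of $\Zc_r$ is therefore a retract of every sublevel set of the loss at a level between $\delta b$ and $b$.

\begin{mainthm}[Generic targets]\label{thm:B}
Let $n=1$, $1\le q\le\infty$, and $\frac12\le\beta<1+\frac1q$. The unit vectors of $\Qs_\beta$, with the topology of $\Qs_\beta$, contain a dense $G_\delta$ set of targets with the following property. For all $r\ge1$, $H>1$, and $\epsilon>0$, there is an $H$-trap of rank $r$ whose base point has loss less than $\epsilon$. For these targets and every $r$, spurious local minimizers in $\St_r$ accumulate at the target.
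\end{mainthm}

\begin{mainthm}[Traps far from the target]\label{thm:C}
Let $1\le q\le\infty$, $r\ge1$, $H>1$, and $\delta>0$. In each of the following cases there is a target with an $H$-trap $(\Uc,\psi_0)$ of rank $r$ such that every $\psi\in\Uc$ with $\Lc_q(\psi)\le\Lc_q(\psi_0)$ has fidelity less than $\delta$.
\begin{enumerate}
\item[(a)] $q>r$ and $n=1$. The target is a finite superposition of Gaussian states.
\item[(b)] $q<\infty$ and $n$ is sufficiently large. The target is a finite superposition of Fock states of three modes, depending only on $r$, with vacuum in the other modes.
\end{enumerate}
\end{mainthm}

The two cases together cover all pairs $(q,r)$.

\section{Finite width and an example}\label{sec:finite}

\begin{proposition}[Finite width]\label{prop:net}
Let $(\Uc,\psi_0)$ be an $H$-trap of rank one, let $\ell>0$ be the loss on its floor, and let $c_1,c_2,\dots$ be dense in $\R^n$. For all large $m$, the network of width $m$ has a point $\omega_m$ with centers $(c_1,\dots,c_m)$ such that the following hold.

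First, along every continuous path of amplitudes and centers that starts near $\omega_m$ and on which the loss stays at most $H$ times its initial value, the state stays in $\Uc$ and the loss is at least $\ell$. The network also has points with centers $(c_1,\dots,c_m)$ and loss less than $\ell/2$. Second, if the centers are held fixed, the loss has a spurious local minimizer with state in $\Uc$. Third, for the traps of Theorem~\ref{thm:C}, the fidelity stays below $\delta$ along every path from $\omega_m$ on which the loss does not increase.
\end{proposition}

For the example, put $\ba_j:=(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3)$, and let $\phi^{(k)}$ be the normalization of
\[
\sum_{j=1}^3e^{2\pi ijk/3}\,\Dp(R\ba_j)h_0\qquad(k=0,1,2).
\]
These three cat states are mutually orthogonal, and $\phi^{(k)}$ is a multiple of $\hat a^k\phi^{(0)}$.

\begin{proposition}[The three-component cat state]\label{prop:cat}
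Let $n=r=1$, $q=\infty$, $1<H<2/\sqrt3$, and $k\in\{1,2\}$. For large $R$, the target $\phi^{(0)}$ has an $H$-trap with base point $\phi^{(k)}$. As $R\to\infty$, its floor is within $o(1)$ of $\phi^{(k)}$ up to a global phase. The loss is $(\frac4{3\pi}+o(1))/R$ on the floor and at least $(\frac8{3\sqrt3\,\pi}-o(1))/R$ on the boundary.
\end{proposition}

\section{Proofs}\label{sec:proofs}

We take $n=1$ until Section~\ref{sec:many}. Put $\jb t:=(1+t^2)^{1/2}$ and $\hat f(k):=\int e^{-ikx}f(x)\,dx$. The spectrum of $f$ is the support of $\hat f$, and $\Bc$ is the space of Schwartz functions with compact spectrum. The exponent conjugate to $q$ is $q'$.

\subsection{Test functions and free evolution}

For $u,v,g\in\Sc$ and $D\ge1$ put
\[
\Ct(u,v):=\sup_\theta\int_0^\infty k^2\,|\ip u{V(k\theta)v}|\,dk,\qquad(T_Dg)(x):=D^{1/2}e^{iDx}g(D^{1/2}x).
\]

\begin{lemma}[Test functions]\label{lem:test}
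If $\|\psi\|=\|\phi\|$, then $|\ip u{\Delta v}|\le\Ct(u,v)\Lc_q(\psi,\phi)$. In particular,
\begin{equation}\label{eq:test}
\big|\,|\ip u\psi|-|\ip u\phi|\,\big|\le\big(\Ct(u,u)\,\Lc_q(\psi,\phi)\big)^{1/2}.
\end{equation}
The number $\Ct(u,v)$ is bounded by a product of Schwartz seminorms of $u$ and $v$. The number $\Ct(u,u)$ is invariant under displacements of $u$, and $\Ct(T_Dg,T_Dg)\le C_gD^2$.
\end{lemma}

\begin{proof}
The first inequality is \eqref{eq:moyal} in polar coordinates, together with $\Lc_1\le\Lc_q$. With $v=u$ it bounds $|\ip u\psi|^2-|\ip u\phi|^2$, which gives \eqref{eq:test}. The function $\xi\mapsto\ip u{V(\xi)v}$ is a Schwartz function that depends continuously on $u$ and $v$, and a common displacement changes only its phase. Finally,
\[
|\ip{T_Dg}{V(\xi)T_Dg}|=D^{1/2}|\ip g{V(D^{-1/2}\xi_1,D^{1/2}\xi_2)g}|\le C_gD^{1/2}(1+D^{-1/2}|\xi|)^{-4}.\qedhere
\]
\end{proof}

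Let $U_t:=e^{-itp^2/2}$. It preserves spectra, $U_t^*xU_t=x+tp$, and $|U_t(e^{ivx}f)|(x)=|U_tf|(x-vt)$. Since $\Wc_{-\theta}=\Wc_\theta$, we may parameterize directions by $\theta=(1,t)/\jb t$ and identify $\varsigma$ with $dt/(\pi\jb t^2)$. Writing $\partial^{-1}$ for integration from $-\infty$, we have
\begin{equation}\label{eq:schr}
\Wc_\theta(\psi,\phi)=\jb t^{-1}\|N_t\|_1,\qquad N_t:=\partial^{-1}\big(|U_t\psi|^2-|U_t\phi|^2\big).
\end{equation}
For $f,F\in\Bc$ with disjoint spectra, define the cost of their interference by
\[
\Xc(f,F):=\Big\|\,t\mapsto\big\|\partial^{-1}(\overline{U_tf}\,U_tF)\big\|_1\Big\|_{L^q(\varsigma)} .
\]
If the spectra are at distance at least $\Lambda$ from each other, then
\begin{equation}\label{eq:gap}
\Xc(f,F)\le\frac C\Lambda\,\big\|\,t\mapsto\|U_tf\cdot U_tF\|_1\big\|_{L^q(\varsigma)}\le\frac C\Lambda\|f\|\,\|F\|.
\end{equation}
Indeed, there is an integrable kernel whose Fourier transform equals $1/(ik)$ for $|k|\ge1$, and $\partial^{-1}$ acts on $\overline{U_tf}\,U_tF$ as convolution with a rescaling of this kernel.

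We also use the following bound. If $f\in\Bc$ has spectrum in $[-\Lambda,\Lambda]$ with $\Lambda\ge1$, then for every $N$
\begin{equation}\label{eq:tail}
|U_tf(x)|\le C_N(f)\jb x^{-N}\qquad\text{whenever }|x|\ge2\Lambda|t|,
\end{equation}
where $C_N$ is a Schwartz seminorm that does not depend on $\Lambda$. This follows by repeated integration by parts. On the spectrum, the phase $xk-tk^2/2$ has first derivative at least $|x|/2$ and second derivative at most $|x|/2$ in modulus.

\subsection{Probes}

\begin{lemma}[Besicovitch waves]\label{lem:bes}
There is an absolute constant $C$ with the following property. Let $\Ic$ be a finite family of disjoint intervals $I=[c_I-\ell,c_I+\ell]$ with union $E$, and let $\kappa>0$. There are functions $g_I\in\Bc$ with disjoint spectra, and multiples $\tilde g_I$ of $g_I$ with $\ip{\tilde g_I}{g_I}=1$, such that
\[
\Big\|U_s\sum_Ig_I\Big\|_1\le C\,\mathbf 1_E(s)+\kappa\jb s\quad(s\in\R),\qquad\|U_s\tilde g_I\|_\infty\le C\quad(c_I\le s\le c_I+\ell/2).
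\]
\end{lemma}

\begin{proof}
We begin with the interval $[-1,1]$. Let $K\ge2$ be an integer. For $x\in[0,1)$ put
\[
[x]_i:=K^{-i}\lfloor K^ix\rfloor,\qquad v(x):=-x+\frac1K\sum_{i=1}^{2K}[x]_i,\qquad\pi_t(x):=x+tv(x).
\]
The sum is nondecreasing in $x$, so $\pi_t(x')-\pi_t(x)\ge(x'-x)/2$ for $x<x'$ and $0\le t\le\frac12$.

Let $|t|\ge1$, and choose an integer $N\in[0,2K]$ with $|1+1/t-N/K|\le1/K$. On each $K$-adic interval of length $K^{-N}$, the functions $[x]_i$ with $i\le N$ are constant. Hence on such an interval
\[
\pi_t(x)=\text{const}+t\Big(1+\frac1t-\frac NK\Big)x-\frac tK\sum_{i=N+1}^{2K}(x-[x]_i).
\]
The last sum lies in $[0,K^{-N}]$, so $\pi_t$ varies by at most $2|t|K^{-N-1}$ on the interval. The range of $\pi_t$ is therefore covered by at most $K^{2K}$ intervals of total length at most $2|t|/K$.

Fix a unit vector $f_0\in\Bc$ with spectrum in $[-1,1]$. Put $M:=K^{2K+2}$ and
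\[
\tilde g(x):=\sum_{j=0}^{M-1}\epsilon_j\,e^{iMv(j/M)x}f_0(x-j),\qquad g:=\tilde g/\|\tilde g\|^2 .
\]
The mean of $\|\tilde g\|^2$ over all signs $\epsilon_j=\pm1$ is $M$, so we can choose the signs with $\|\tilde g\|^2\ge M$. At time $t$ the $j$-th packet has modulus $|U_tf_0|(x-M\pi_t(j/M))$. For $|t|\le1$ we have $|U_tf_0(x)|\le C\jb x^{-2}$, and so $\|U_tg\|_1\le C$. For $0\le t\le\frac12$ the centers $M\pi_t(j/M)$ are $\frac12$-separated, and so $\|U_t\tilde g\|_\infty\le C$.

For $|t|\ge1$, the $K|t|$-neighborhood of the centers has measure at most $2M|t|/K+2K^{2K+1}|t|=4M|t|/K$. On this set we use the Cauchy--Schwarz inequality and $\|g\|\le M^{-1/2}$. Outside it we apply \eqref{eq:tail} to each packet. The result is
\[
\|U_tg\|_1\le2(|t|/K)^{1/2}+C/K\qquad(|t|\ge1).
\]

Now put $g_I:=U_{-c_I}[\ell^{-1/2}g(\cdot/\ell^{1/2})]$ and $\tilde g_I:=U_{-c_I}[\tilde g(\cdot/\ell^{1/2})]$. With $t=(s-c_I)/\ell$ we have $\|U_sg_I\|_1=\|U_tg\|_1$ and $\|U_s\tilde g_I\|_\infty=\|U_t\tilde g\|_\infty$. This gives both bounds when $K$ is large. Finally, multiply $g_I$ and $\tilde g_I$ by a common factor $e^{ik_Ix}$, with the $k_I$ chosen to make the spectra disjoint. None of the norms changes.
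\end{proof}

The next lemma shows that a fast wave turns a weight in time into a weight in space.

\begin{lemma}[Fast probes]\label{lem:fast}
First, for $g,F\in\Bc$ we have, as $D\to\infty$,
\[
D^{1+1/q}\,\Xc(T_Dg,F)\le C\,\big\|\,s\mapsto\|U_sg\|_1F(s)\big\|_{L^q(\R)}+o(1),
\]
uniformly for $F$ in a bounded subset of a finite-dimensional subspace of $\Bc$. Second, for finitely many $u_I\in\Sc$ and $\tilde g_I\in\Bc$,
\[
\Big|\sum_I\ip{u_I}{\Delta T_D\tilde g_I}\Big|\le D^{3/2+1/q}\Big(C\,\Big\|\,s\mapsto\sum_I\|U_s\tilde g_I\|_\infty|u_I(s)|\Big\|_{L^{q'}(\R)}+o(1)\Big)\Lc_q(\psi,\phi),
\]
where $o(1)$ does not depend on $\psi$, $\phi$, or $r$. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
For large $D$, the spectrum of $T_Dg$ lies in $[3D/4,5D/4]$, and
\begin{equation}\label{eq:sweep}
|U_{s/D}T_Dg|(s+D^{-1/2}y)=D^{1/2}|U_sg|(y).
\end{equation}
Let $F_D\to F$ in $\Sc$, where $F_D$ has spectrum in $[-D/4,D/4]$. For $e\in\{1,\infty\}$ put
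\[
J^e_D(s):=\big\|\,y\mapsto U_sg(y)\,U_{s/D}F_D(s+D^{-1/2}y)\big\|_{L^e}.
\]
Then $J^e_D(s)\to\|U_sg\|_e|F(s)|$ locally uniformly in $s$. We claim that $J^e_D(s)\le C_N\jb s^{-N}$ for every $N$, uniformly in large $D$. Where $|y|\le D^{1/2}|s|/2$, the argument of $U_{s/D}F_D$ has modulus at least $|s|/2$. There \eqref{eq:tail} applies to $F_D$ with $\Lambda=D/4$, and $\|U_sg\|_e\le C_g\jb s$. Where $|y|>D^{1/2}|s|/2$, the bound \eqref{eq:tail} applies to $g$, and $|U_{s/D}F_D|\le\|\hat F_D\|_1$. This proves the claim.

Take $F_D=F$. By \eqref{eq:gap} and \eqref{eq:sweep}, we have $\Xc(T_Dg,F)\le CD^{-1-1/q}\|J^1_D\|_{L^q(\R)}$, and the first assertion follows. It is uniform because $\|J^1_D\|_{L^q(\R)}$ is a seminorm in $F$, and seminorms that converge pointwise on a finite-dimensional space converge uniformly on bounded sets.

For the second assertion, obtain $u_{I,D}$ from $u_I$ by a smooth frequency cutoff that equals one on $[-D/8,D/8]$ and is supported in $[-D/4,D/4]$. Every Schwartz seminorm of $u_I-u_{I,D}$ decays faster than any power of $D$, while those of $T_D\tilde g_I$ grow polynomially. By Lemma~\ref{lem:test}, we may replace $u_I$ by $u_{I,D}$.

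The function $P_t:=\sum_I\overline{U_tu_{I,D}}\;U_tT_D\tilde g_I$ has spectrum in $[D/2,3D/2]$. Substitute $\xi=(k,kt)$ in \eqref{eq:moyal}. The Jacobian is $|k|$, and $Z(k,kt)=-ik\int e^{ikx}N_t(x)\,dx$. Therefore
\[
\sum_I\ip{u_{I,D}}{\Delta T_D\tilde g_I}=\frac1{2\pi}\iint|k|\,Z(k,kt)\,\hat P_t(k)\,dk\,dt=i\iint P_t''(x)\,N_t(x)\,dx\,dt .
\]
Bernstein's inequality gives $\|P_t''\|_\infty\le\frac94D^2\|P_t\|_\infty$. By \eqref{eq:schr} and H\"older's inequality, the modulus of the sum is at most $CD^2\Lc_q(\psi,\phi)$ times the $L^{q'}(dt)$ norm of $\jb t^3\|P_t\|_\infty$. By \eqref{eq:sweep}, $\|P_{s/D}\|_\infty$ is at most $D^{1/2}$ times the sum over $I$ of the functions $J^\infty_D(s)$ formed from $\tilde g_I$ and $u_{I,D}$. The substitution $t=s/D$ gives the power $2+\frac12-\frac1{q'}=\frac32+\frac1q$.
\end{proof}

\subsection{Universality}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
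The restrictions to $S_r$ of the real polynomials of degree at most two form a finite-dimensional space. Hence there are distinct points $\bp_1,\dots,\bp_m\in S_r$ such that any such polynomial vanishing at them vanishes on $S_r$. By adding points we may assume that $m\ge4$ and that the set is symmetric under $\bp\mapsto-\bp$. Choose $A$ whose kernel consists of the vectors $(f(\bp_j))_j$ with $f$ complex affine. Since $f(\bp)+f(-\bp)$ is constant, no coordinate vector lies in the kernel, and $A$ has no zero column.

The elements of $\Zc_r$ are the configurations $z_j=P\bp_j+c$ with $P\in\C^{r\times r}$, $c\in\C^r$, and $|P\bp+c|=1$ on $S_r$. The odd and even parts of $|P\bp+c|^2=1$ give $P^*c=0$ and $P^*P=(1-|c|^2)I$. Thus either $P=0$, or $c=0$ and $P$ is unitary. The second case defines $\Zc'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
By homogeneity we need not normalize $\phi$. Let $0<\eta<\frac18$ be a parameter, to be taken small at the end. The constants $C$ and those in $O(\cdot)$ depend only on $A$.

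\emph{Step 1: components and windows.}
Let $B$ be the $(m+l)\times m$ matrix formed by placing the identity above $A$. Choose $a_1,\dots,a_m\in\Bc$ with spectra in $[-1,1]$ and with $a_j(\nu)=B_{\nu j}$ for $\nu=1,\dots,m+l$. One can take polynomial multiples of a single function that does not vanish at these points.

Fix $\alpha_*\in C_c^\infty((0,\frac12))$ with $\alpha_*\ge0$ and $\int\alpha_*=1$. Put $\alpha:=\eta^{-1}\alpha_*(\cdot/\eta)$ and $\alpha_\nu:=\alpha(\cdot-\nu)$. Choose $\lambda\in(0,1]$ so small that
\begin{equation}\label{eq:lambda}
\lambda\,\Ct(e,e)\le\eta^4\qquad\text{for all the functions }e=\alpha_\nu\text{ and }e=\alpha_\nu-\overline{B_{\nu j}}\,\alpha_j .
\end{equation}
Then choose an integer $L\ge1/(\eta\lambda)$ such that $|\widehat{\alpha_\nu a_j}(k)|\le\eta^2$ for all $\nu,j$ and $|k|\ge L$. Put $\chi_j:=e^{2\pi ijLx}a_j$. By \eqref{eq:gap},
\begin{equation}\label{eq:base}
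\Xc(\chi_j,\chi_k)\le C\eta\lambda\qquad(j\ne k).
\end{equation}

Let $\Ic_\nu$ be the family of intervals $I=[c_I-\eta/L,c_I+\eta/L]$ with $c_I\in L^{-1}\Z\cap[\nu,\nu+\eta]$, and let $E_\nu$ be their union. Then
\begin{equation}\label{eq:window}
|E_\nu|\le4\eta^2,\qquad\chi_j=B_{\nu j}+O(\eta)\ \text{ on }E_\nu .
\end{equation}
For $I\in\Ic_\nu$, the function $u_I(x):=\alpha_\nu(x)\,\alpha(L(x-c_I))$ is nonnegative and supported in $[c_I,c_I+\eta/(2L)]$. Put $e_{\nu j}:=e^{2\pi ijLx}\alpha_\nu$ for all $j\in\Z$. By Poisson summation and \eqref{eq:window},
\begin{equation}\label{eq:comb}
u_\nu:=\sum_{I\in\Ic_\nu}u_I=\sum_{j\in\Z}\hat\alpha(2\pi j)\,e_{\nu j},\qquad\|u_\nu\|_{q'}\le C\eta^{-2}|E_\nu|^{1/q'}\le C\eta^{-2/q}.
\end{equation}
Here $\sum_j|\hat\alpha(2\pi j)|\le C/\eta$, and $\hat\alpha(2\pi j)=1+O(\eta)$ for $1\le j\le m$. Finally, summing over all the intervals, put
\[
\tau:=\eta\Big(1+\sum_I\big(\|u_I\|_1+\Ct(u_I,u_I)^{1/2}\big)\Big)^{-1}.
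\]

\emph{Step 2: probes.}
We construct $\gamma_1,\dots,\gamma_m\in\Bc$ in turn, each with modulus at most $\eta^2$ on $[\frac12,\infty)$. Suppose that $\gamma_1,\dots,\gamma_{k-1}$ are given. Let $\mathcal R_k:=\{k,m+1,\dots,m+l\}$, and let $\mathcal F_k$ be the set of functions
\[
F=\sum_{j=1}^mc_j\chi_j+\sum_{j<k}c_j\gamma_j\qquad\text{with }|c_j|\le2,\quad c_k=0,\quad Ac=0 .
\]
For $\nu\in\mathcal R_k$ we have $(Bc)_\nu=0$, so $|F|\le C\eta$ on $E_\nu$ by \eqref{eq:window}. Apply Lemma~\ref{lem:bes} to the union of the families $\Ic_\nu$ with $\nu\in\mathcal R_k$, and put $g:=\sum_Ig_I$. If $\kappa$ is small enough, then
\begin{equation}\label{eq:weight}
\big\|\,s\mapsto\|U_sg\|_1F(s)\big\|_{L^q(\R)}\le C\eta^{1+2/q}\qquad(F\in\mathcal F_k).
\end{equation}
With $g$ now fixed, put
\[
\gamma_k:=\lambda\eta^{-2/q}D^{1+1/q}\,T_Dg,\qquad v_{k,I}:=\lambda^{-1}\eta^{2/q}D^{-3/2-1/q}\,T_D\tilde g_I .
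\]
Then $\ip{v_{k,I}}{\gamma_k}=1$ for every $I$. Let $v_k$ be any one of the $v_{k,I}$. We take $D$ so large that the following hold.
\begin{enumerate}
\item[(P1)] The spectrum of $\gamma_k$ lies to the right of those of the $\chi_j$ and of the earlier probes, and $|\gamma_k|\le\eta^2$ on $[\frac12,\infty)$.
\item[(P2)] $\Xc(\gamma_k,F)\le C\eta\lambda$ for all $F\in\mathcal F_k$.
\item[(P3)] $\Ct(v,v)\le\tau^2$ for $v=v_k$ and for all $v=v_{k,I}-v_k$.
\item[(P4)] $|\sum_{I\in\Ic_\nu}\ip{u_I}{\Delta v_{k,I}}|\le C\lambda^{-1}\Lc_q$ for all $\nu\in\mathcal R_k$ and every pair of states of equal norm.
\end{enumerate}
Condition (P1) holds for large $D$ because $g\in\Bc$. Condition (P2) follows from \eqref{eq:weight} and the first assertion of Lemma~\ref{lem:fast}. In (P3), the left-hand side is at most a multiple of $D^{-1-2/q}$ by Lemma~\ref{lem:test}. Condition (P4) follows from the second assertion of Lemma~\ref{lem:fast} and \eqref{eq:comb}, since $\|U_s\tilde g_I\|_\infty\le C$ for $s$ in the support of $u_I$.

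Put $\phi_j:=\chi_j+\gamma_j$, $\phi:=\sum_j\phi_j$, and $b:=\eta^{1/2}\lambda$. By (P1), the $\phi_j$ are orthogonal and $\ip{v_j}{\phi_k}=\delta_{jk}$.

\emph{Step 3: proof of (i).}
Let $z\in\Zc_r$ and $\psi=\sum_j\phi_jz_j$. For each $k$, the numbers $c_j:=z_k^*z_j-1$ satisfy $|c_j|\le2$, $c_k=0$, and $Ac=0$. They define an element $F_k\in\mathcal F_k$, and
\[
|U_t\psi|^2-|U_t\phi|^2=\sum_{j\ne k}(z_k^*z_j-1)\,\overline{U_t\chi_k}\,U_t\chi_j+2\Re\sum_k\overline{U_t\gamma_k}\,U_tF_k .
\]
By \eqref{eq:schr}, \eqref{eq:base}, and (P2), we get $\Lc_q(\psi)\le C\eta\lambda=C\eta^{1/2}b$. This is at most $\delta b$ for small $\eta$.

\emph{Step 4: proof of (ii).}
For later use we prove (ii) for every target $\phi'=\phi+f$ such that
\begin{equation}\label{eq:extra}
f\in\Bc\text{ has spectrum in }(-\infty,0],\qquad|f|\le\eta^2\ \text{ on }[\tfrac12,\infty).
\end{equation}
Let $\|\psi\|=\|\phi'\|$ and $\Lc_q(\psi,\phi')\le b$. Put $y_k:=\ip{v_k}\psi$ and $z_j:=\ip{e_{jj}}\psi$.

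By the choice of $L$, (P1), and \eqref{eq:extra}, the number $\ip{e_{\nu j}}{\phi'}$ is $B_{\nu j}+O(\eta)$ for $1\le j\le m$, and it is $O(\eta^2)$ for all other $j\in\Z$. The functions $e_{\nu j}$ and $e_{\nu j}-\overline{B_{\nu j}}\,e_{jj}$ are displacements of the functions in \eqref{eq:lambda}. Applying \eqref{eq:test} to them gives
\[
|z_j|=1+O(\eta),\qquad\ip{e_{\nu j}}\psi=\begin{cases}B_{\nu j}z_j+O(\eta)&(1\le j\le m),\\O(\eta^2)&(\text{otherwise}).\end{cases}
\]
Summing the series \eqref{eq:comb}, we obtain
\begin{equation}\label{eq:values}
\ip{u_\nu}\psi=(Bz)_\nu+O(\eta),\qquad\ip{u_\nu}{\phi'}=(B\mathbf 1)_\nu+O(\eta).
\end{equation}

Next, $\ip{v_{k,I}}{\phi'}=1$ and $b\le1$. Hence \eqref{eq:test} and (P3) give $\big||y_k|-1\big|\le\tau$ and $|\ip{v_{k,I}}\psi-y_k|\le\tau$. Since $|\phi'|\le C$ on $[\frac12,\infty)$, \eqref{eq:test} also gives $\tau\sum_I|\ip{u_I}\psi|\le C\eta$. Therefore, for $\nu\in\mathcal R_k$,
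\[
\sum_{I\in\Ic_\nu}\ip{u_I}{(\rho_\psi-\rho_{\phi'})v_{k,I}}=\sum_{I\in\Ic_\nu}\ip{v_{k,I}}\psi^*\ip{u_I}\psi-\ip{u_\nu}{\phi'}=y_k^*\ip{u_\nu}\psi-\ip{u_\nu}{\phi'}+O(\eta).
\]
The left-hand side is $O(\eta^{1/2})$ by (P4). Together with \eqref{eq:values}, this gives
\[
y_k^*(Bz)_\nu=(B\mathbf 1)_\nu+O(\eta^{1/2})\qquad(\nu\in\mathcal R_k).
\]
The row $\nu=k$ says that $y_k^*z_k=1+O(\eta^{1/2})$, so $|y_k-z_k|=O(\eta^{1/4})$. The other rows then give $y_k^*(Ay)_\nu=O(\eta^{1/4})$ for all $k$ and $1\le\nu\le l$. Hence
\[
|(Ay)_\nu|^2=\sum_k\overline{A_{\nu k}}\,y_k^*(Ay)_\nu=O(\eta^{1/4}).
\]
Thus $y$ satisfies the equations that define $\Zc_r$ up to errors that tend to zero with $\eta$. By compactness, $\dist(y,\Zc_r)\le\delta$ for small $\eta$. The choice of $\eta$ does not depend on $r$, because $y_1,\dots,y_m$ span a space of dimension at most $m$.

\emph{Step 5: traps.}
Take $A$ from Lemma~\ref{lem:disc}, and take $\delta<1/H$ with $4\delta<\dist(\Zc',\Zc'')$. Put
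\begin{equation}\label{eq:U}
\Uc:=\{\psi:\dist(y(\psi),\Zc')<2\delta\}.
\end{equation}
By (ii), the loss exceeds $b$ on $\partial\Uc$. By (i), every $\sum_j\phi_jz_j$ with $z\in\Zc'$ can serve as a base point. The map $y$ sends the target into $\Zc''$, so the target is not in $\overline\Uc$. A block diagonal matrix with $N$ copies of $A$ gives $2^N-1$ disjoint traps in the same way.
\end{proof}

\subsection{Generic targets}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Fix $r$, $H$, and $\epsilon$. The set of targets that have a trap as in the statement is open by \eqref{eq:cont}. By Baire's theorem it suffices to prove that it is dense. We show that every unit vector $\phi_0\in\Bc$ is in its closure.

Take the unnormalized $\phi=\sum_j\phi_j$ and the numbers $b$ and $\delta$ from Step~5 above. Choose $\beta<\beta'<1+1/q$ and put
\[
f_R:=R^{\beta'}\,\Dp(-R,-R)\phi_0,\qquad\phi':=\phi+f_R .
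\]
For large $R$, the function $f_R$ satisfies \eqref{eq:extra}. By Step~4, the loss for the target $\phi'$ exceeds $b$ on the boundary of the set \eqref{eq:U}, now taken in the sphere of radius $\|\phi'\|$.

Fix $z\in\Zc'$ and put $\psi_0:=\sum_j\phi_jz_j+f_Rz_1$. This vector lies in the same sphere, $y(\psi_0)=z$, and
\[
\Lc_q(\psi_0,\phi')\le\delta b+4\sum_j\Xc(f_R,\phi_j).
\]
We have $|U_tf_R|(x)=R^{\beta'}|U_t\phi_0|(x+R(1+t))$. For every $x$, one of the numbers $|x|$ and $|x+R(1+t)|$ is at least $R|1+t|/2$. Also $\|x^2U_tF\|\le C_F\jb t^2$ for $F\in\Sc$. The Cauchy--Schwarz inequality now gives, with $C$ independent of $R$,
\[
\|U_tf_R\cdot U_t\phi_j\|_1\le CR^{\beta'}\min\Big\{1,\frac{\jb t^2}{R^2(1+t)^2}\Big\}.
\]
The minimum has $L^q(\varsigma)$ norm $O(R^{-1/q})$, and the two spectra are at distance at least $R/2$. By \eqref{eq:gap}, $\Xc(f_R,\phi_j)\le CR^{\beta'-1-1/q}\to0$. Hence $H\Lc_q(\psi_0,\phi')<b$ for large $R$.

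Now apply $\Dp(R,R)$ to all states and divide by $\|\phi'\|$. We obtain an $H$-trap, whose base point has loss tending to zero, for the target obtained by normalizing $\phi_0+R^{-\beta'}\Dp(R,R)\phi$. We have $\|\Dp(R,R)\phi\|_{\Qs_2}\le CR^2$, so H\"older's inequality gives $\|\Dp(R,R)\phi\|_{\Qs_\beta}\le CR^\beta$. These targets therefore converge to $\phi_0$ in $\Qs_\beta$.

For the last assertion, take elements of the floors as $\epsilon\to0$. By Lemma~\ref{lem:compact}, a subsequence converges to some $\phi z$.
\end{proof}

\subsection{Separated components}

Let $f_1,\dots,f_m\in\Sc$ be nonzero, with $\sum_j\|f_j\|^2=1$. Let $\ba_1,\dots,\ba_m\in\R^2$ be distinct points such that no two of the differences $\ba_j-\ba_k$ with $j<k$ are parallel. Put $\phi_j:=\Dp(R\ba_j)f_j$. For $z\in S_r^m$, let $\Psi_R(z)$ be the normalization of $\sum_j\phi_jz_j$. The target is the scalar function $\phi=\Psi_R(\mathbf 1)$.

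Write $f^\theta$ for the fractional Fourier transform for which $|f^\theta|^2$ is the density of $\Pm^\theta_f$. For $f\in\Sc$ it is a continuous function of $\theta$ with values in $\Sc$. Let $\theta_{jk}$ be a direction orthogonal to $\ba_j-\ba_k$, and put
\begin{equation}\label{eq:energy}
\begin{gathered}
o_{jk}(\tau):=\int|f_j^{\theta_{jk}}(s)|\,|f_k^{\theta_{jk}}(s-\tau)|\,ds,\qquad w_{jk}:=\frac{4\,\|o_{jk}\|_{L^q(\R)}}{(\pi|\ba_j-\ba_k|)^{1+1/q}},\\
\Ec(z):=\big\|\big(w_{jk}|1-z_j^*z_k|\big)_{j<k}\big\|_{\ell^q}.
\end{gathered}
\end{equation}
We call a nonempty open set $\Omega\subset S_r^m$ an \emph{$H$-well} if $\overline\Omega$ contains no constant configuration and the numbers $\Ec_-:=\min_{\overline\Omega}\Ec$ and $\Ec_+:=\min_{\partial\Omega}\Ec$ satisfy $H\Ec_-<\Ec_+$.

\begin{lemma}[The synchronization limit]\label{lem:sync}
Let $\Omega$ be an $H$-well, let $\mathcal M$ be the set of minimizers of $\Ec$ on $\overline\Omega$, and let $z^0\in\mathcal M$. For large $R$ there is an $H$-trap $\Uc_R$ with base point $\Psi_R(z^0)$. The function $R^{1+1/q}\Lc_q$ equals $\Ec_-+o(1)$ on its floor and is at least $\Ec_+-o(1)$ on its boundary. The states of $\Uc_R$ whose loss is at most that of the base point are uniformly within $o(1)$ of $\Psi_R(\mathcal M)$.
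\end{lemma}

\begin{proof}
We first compute the loss of $\Psi_R(z)$. The inner products $\ip{\phi_j}{\phi_k}$ with $j\ne k$ are $O(R^{-N})$ for every $N$. Hence, uniformly over directions and potentials,
\begin{equation}\label{eq:pairs}
\int\mu\,d(\Pm^\theta_{\Psi_R(z)}-\Pm^\theta_\phi)=\sum_{j<k}2\Re\Big[(z_j^*z_k-1)\int\mu\,\overline{\phi_j^\theta}\,\phi_k^\theta\,ds\Big]+O(R^{-N}).
\end{equation}
Fix a pair $j<k$, and let $\tau$ and $\Lambda$ be the components of $R(\ba_k-\ba_j)$ along $\theta$ and across $\theta$. After a translation of $s$ by $O(R)$, we have for some real $c$
\[
\overline{\phi_j^\theta}\,\phi_k^\theta=e^{i(\Lambda s+c)}G(s),\qquad G(s):=\overline{f_j^\theta(s)}\,f_k^\theta(s-\tau).
\]
Every Schwartz seminorm of $G$ is $O(\jb\tau^{-N})$. Identify opposite directions, and fix small disjoint arcs $J_{jk}$ around the $\theta_{jk}$. Outside $J_{jk}$, the number $|\tau|$ is comparable to $R$, so the pair contributes $O(R^{-N})$. Inside $J_{jk}$, the number $|\Lambda|$ is comparable to $R$. Three integrations by parts, with $|\mu'|\le1$ and $|\mu(s)|\le CR+|s|$, then give
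\begin{equation}\label{eq:parts}
\int\mu\,e^{i\Lambda s}G\,ds=\frac i\Lambda\int\mu'e^{i\Lambda s}G\,ds+O(R^{-2}\jb\tau^{-2}).
\end{equation}
Use $\tau$ as a coordinate on $J_{jk}$, so that $d\varsigma=d\tau/(\pi|\Lambda|)$. Take the supremum over $\mu$, and recall that $|\cos|$ has mean $2/\pi$. We find that $R\,\Wc_\theta(\Psi_R(z))\le C\jb\tau^{-2}$ and that, locally uniformly in $\tau$,
\begin{equation}\label{eq:local}
R\,\Wc_\theta(\Psi_R(z))\ \longrightarrow\ \frac{4\,|1-z_j^*z_k|}{\pi|\ba_j-\ba_k|}\,o_{jk}(\tau).
\end{equation}
Consequently $R^{1+1/q}\Lc_q(\Psi_R(z))\to\Ec(z)$.

Next let $R\to\infty$ along a sequence, and let $\psi_R\in\St_r$ satisfy $\Lc_q(\psi_R)\to0$. Put $y_j(\psi):=\ip{\phi_j}\psi/\|f_j\|^2$. Since $\Ct(\phi_j,\phi_j)$ does not depend on $R$, \eqref{eq:test} gives $|y_j(\psi_R)|\to1$. Pass to a subsequence along which $y(\psi_R)\to z\in S_r^m$. The inner product of $\Psi_R(z)$ and $\psi_R$ then tends to $\sum_j\|f_j\|^2=1$, so $\|\psi_R-\Psi_R(z)\|\to0$. We claim that
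\begin{equation}\label{eq:liminf}
\liminf R^{1+1/q}\Lc_q(\psi_R)\ge\Ec(z).
\end{equation}
Fix a pair and a value of $\tau$, and let $G_0$ be the limit of $G$. Let $0\le\chi\le1$ be smooth with compact support in $\{G_0\ne0\}$, and let $\vartheta$ be a smooth argument of $G_0$ on that open set. In the translated variable, consider the potential
\[
\mu(s):=\Lambda^{-1}\chi(s)\arcsin\sin\big(\Lambda s+\vartheta(s)+c'\big).
\]
It has Lipschitz constant at most $1+O(1/R)$, and $\|\mu\|_\infty=O(1/R)$. Take $c'=c+\arg(i(z_j^*z_k-1))$. By \eqref{eq:pairs} and \eqref{eq:parts}, this potential attains the limit \eqref{eq:local} with $\int\chi|G_0|$ in place of $o_{jk}(\tau)$. Replacing $\Psi_R(z)$ by $\psi_R$ changes its integral by at most $2\|\mu\|_\infty\|\psi_R-\Psi_R(z)\|=o(1/R)$. Letting $\chi$ increase, we see that $\liminf R\,\Wc_\theta(\psi_R)$ is at least the limit in \eqref{eq:local}. Fatou's lemma, or a supremum if $q=\infty$, gives \eqref{eq:liminf}.

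Put $\Uc_R:=\{\psi\in\St_r:\ |y_j(\psi)|>\frac12\text{ for all }j,\ (y_j(\psi)/|y_j(\psi)|)_j\in\Omega\}$. For large $R$ it contains $\Psi_R(z^0)$, and its closure does not contain the target. In the preceding paragraph, $\psi_R\in\overline{\Uc_R}$ forces $z\in\overline\Omega$, and $\psi_R\in\partial\Uc_R$ forces $z\in\partial\Omega$. All the assertions now follow from \eqref{eq:liminf} and from $R^{1+1/q}\Lc_q(\Psi_R(z^0))\to\Ec_-$.
\end{proof}

\begin{lemma}[Wells of degree one]\label{lem:well}
Let $r<q\le\infty$, $H>1$, and $\delta>0$. There are $m$ and positive weights $w_{jk}$ for which $\Ec$ has an $H$-well all of whose minimizers satisfy $|z_1+z_2|^2<\delta$.
\end{lemma}

\begin{proof}
The function $d(z,z'):=|1-z^*z'|^{1/2}$ is a metric on $S_r$, and its balls of radius $\varrho\le1$ have measure comparable to $\varrho^{2r}$ \citep[Propositions~5.1.2 and~5.1.4]{rudin}. For $r=1$ this is elementary. Also $|z-z'|\le2d(z,z')$.

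Let $\bp_1,\dots,\bp_m$ be a maximal $\varrho$-separated set. Call $j,k$ adjacent if $d(\bp_j,\bp_k)<2\varrho$. By comparison of volumes there are $O(\varrho^{-2r})$ adjacent pairs. Let $(\chi_j)$ be a partition of unity subordinate to the balls of radius $\varrho$ around the $\bp_j$. Fix $0<\epsilon<\min\{\delta,1\}/16$. If $d(z_j,z_k)\le\epsilon$ for all adjacent pairs, then $\Theta_z:=\sum_j\chi_jz_j$ is within $2\epsilon$ of $z_k$ wherever $\chi_k>0$. So $\Theta_z/|\Theta_z|$ maps $S_r$ to itself, and its degree is locally constant in $z$. Let $\Omega$ be the set of $z$ for which $d(z_j,z_k)<\epsilon$ on all adjacent pairs and this degree is one. Its closure contains no constant configuration, and for small $\varrho$ it contains $\bp=(\bp_j)_j$.

Suppose first that $q<\infty$. The sum of $|1-\bp_j^*\bp_k|^q$ over adjacent pairs is $O(\varrho^{2q-2r})$, which tends to zero with $\varrho$. Take $\varrho$ small, take weights in $(1,2)$ on adjacent pairs, and take small positive weights on the other pairs. Then $\Ec(\bp)\le\epsilon^2/(2H)$, whereas $\Ec\ge\epsilon^2$ on $\partial\Omega$. Thus $\Omega$ is an $H$-well.

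The minimum of $\Ec^q$ over $\overline\Omega$ is a concave function of the variables $w_{jk}^q$, so we may choose the weights at a point where it is differentiable. Every minimizer $z$ gives a supergradient $(|1-z_j^*z_k|^q)_{j<k}$ at this point. Hence the numbers $t_{jk}:=|1-z_j^*z_k|$ are the same for all minimizers. Take one minimizer $z$. A map of degree one is onto, so it takes the value $-z_1$, and some $z_k$ is within $4\epsilon$ of $-z_1$. Relabel so that $k=2$. Then $t_{12}\ge2-4\epsilon$, and every minimizer satisfies
\[
|z_1+z_2|^2\le4-|1-z_1^*z_2|^2\le16\epsilon<\delta .
\]

For $q=\infty$, carry out this construction for the exponent $r+1$, and then use the weights $1/(t_{jk}+\epsilon')$ with $\epsilon'>0$. Now $\Ec_-\le1$. Since $t_{jk}\le\epsilon^2/(2H)$ on adjacent pairs, $\Ec_+>H$ for small $\epsilon'$. The new minimizers satisfy $|1-z_j^*z_k|\le t_{jk}+\epsilon'$, so their limit points as $\epsilon'\to0$ are minimizers for the exponent $r+1$. The bound on $|z_1+z_2|^2$ follows for small $\epsilon'$.
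\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}(a)]
The conclusion of Lemma~\ref{lem:well} is stable under small changes of the weights and under multiplication of all weights by a common factor. We realize the weights to this accuracy, with almost all the mass shared equally by $f_1$ and $f_2$.

Choose the $\ba_j$ so that, in addition, no $\theta_{jk}$ is the momentum direction. For $W\ge1$ put $G_W(x):=W^{-1/2-1/(2q)}h_0(x/W)$. In each direction $\theta_{jk}$, the modulus of the transform of $G_W$ is a Gaussian of width comparable to $W$. So for $W\le W'$, the function $o$ of \eqref{eq:energy} formed from $G_W$ and $G_{W'}$ has $L^q$ norm comparable to $(W/W')^{1/2-1/(2q)}$. The exponent is positive because $q>1$.

Assign distinct positive powers $W_{jk}=W_{kj}$ of a large number $W$ to the pairs, and put $f_j:=\sum_{k\ne j}c_{jk}G_{W_{jk}}$. Choose $c_{jk}=c_{kj}>0$ so that the common term of $f_j$ and $f_k$ alone produces the desired weight $w_{jk}$. The $c_{jk}$ stay bounded above and below as $W\to\infty$, and all other contributions to the weights tend to zero.

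If $q<\infty$, give the smallest power to the pair $\{1,2\}$. Since $\|G_W\|^2=W^{-1/q}$, the fractions of the total mass in $f_1$ and in $f_2$ both tend to $\frac12$. If $q=\infty$, add $cG_{W'}$ to $f_1$ and $cG_{W''}$ to $f_2$, where $W',W''$ are two further powers of $W$ and $c$ is a large constant chosen before $W$. This does not change the limiting weights, and it brings both fractions as close to $\frac12$ as we wish.

Normalize the $f_j$ and apply Lemma~\ref{lem:sync}. The fidelity of $\Psi_R(z)$ tends to $|\sum_j\|f_j\|^2z_j|^2$. This is close to $|z_1+z_2|^2/4$, which is less than $\delta/4$ on $\mathcal M$.
\end{proof}

\subsection{Many modes}\label{sec:many}

\begin{proof}[Proof of Theorem~\ref{thm:C}(b)]
In this proof a polynomial means a polynomial in the creation and annihilation operators of the first three modes, and a moment is its expectation. A prime denotes the part of a vector that belongs to these three modes. Constants do not depend on $n$.

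\emph{Step 1: the target.}
Take $A$ from Lemma~\ref{lem:disc}. Since $A$ has no zero column, all entries of $Q:=A^*PA$ are nonzero for a generic positive definite $P$. A configuration $z\in S_r^m$ lies in $\Zc_r$ exactly when $\sum_{j,k}Q_{jk}z_j^*z_k=0$. Define subsets of $\Z^3$ by
\[
\Sigma_j:=\{(3j,i,0),\ (i,3j,2):1\le i\le3m\}\cup\{(3j,3j,1)\},\qquad\Sigma:=\bigcup_{j=1}^m\Sigma_j .
\]
Each $\Sigma_j$ is connected by unit steps. Points of different $\Sigma_j$ have $\ell^1$ distance at least $3$, except for the pairs $(3j,3k,0)\in\Sigma_j$ and $(3j,3k,2)\in\Sigma_k$.

Let $L:=4|\Sigma|$ and $K:=2L$. Let $h_{Ls}$ be the Fock state with occupation numbers $Ls$ in the first three modes and vacuum elsewhere. Put $\phi_j:=\sum_{s\in\Sigma_j}c_sh_{Ls}$, with nonzero coefficients such that, for some $\epsilon_0>0$,
\[
\overline{c_{(3j,3k,0)}}\,c_{(3j,3k,2)}=\epsilon_0Q_{jk},\qquad\|\phi_j\|^2=1/m .
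\]
The second condition can be met by taking the other coefficients small and adjusting $c_{(3j,1,0)}$. Put $\Phi z:=\sum_j\phi_jz_j$ and $\phi:=\sum_j\phi_j$.

The only normally ordered monomials of degree at most $K$ that connect different $\phi_j$ are $\hat a_3^K$ and its adjoint, and
\begin{equation}\label{eq:top}
\tr(\rho_{\Phi z}\,\hat a_3^K)=\sqrt{K!}\,\epsilon_0\sum_{j,k}Q_{jk}z_j^*z_k .
\end{equation}
So for $z\in\Zc_r$, the states $\Phi z$ and $\phi$ have the same moments up to degree $K$.

Conversely, suppose that $\psi=\sum_{s\in\Sigma}h_{Ls}\psi_s$, with $\psi_s\in\C^r$, has these moments. Write $\mathbf N:=(\hat N_1,\hat N_2,\hat N_3)$, and let $s,t\in\Sigma$ be equal or one step apart. Multiply $\prod_{\tilde s\ne s}|\mathbf N-L\tilde s|^2$ on the left by the monomial of degree $0$ or $L$ that shifts $Ls$ to $Lt$. The product has degree at most $K$, and on the span of the $h_{L\tilde s}$ it is a nonzero multiple of $|h_{Lt}\rangle\langle h_{Ls}|$. Hence $\psi_t^*\psi_s=\overline{c_t}\,c_s$. So $\psi_s/c_s$ is a unit vector that is constant on each $\Sigma_j$, and \eqref{eq:top} shows that $\psi\in\Phi\Zc_r$.

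\emph{Step 2: upper bound.}
In complex coordinates $\zeta\in\C^n$ with $|\zeta|^2=|\xi|^2/2$, we have $V(\xi)=e^{-|\zeta|^2/2}e^{\zeta\cdot\hat a^*}e^{-\bar\zeta\cdot\hat a}$. For $\psi=\Phi z$ with $z\in\Zc_r$, Step~1 therefore gives a finite sum
\[
Z(k\theta)=e^{-k^2/4}\sum_{i>K}P_i(\theta')\,k^i,
\]
where $P_i$ is homogeneous of degree $i$ and does not depend on $n$. The difference of the distribution functions is the corresponding combination of derivatives of a Gaussian. Hence $\Wc_\theta(\Phi z)\le C|\theta'|^{K+1}$. All moments of $\sqrt n\,|\theta'|$ under $\varsigma$ are bounded in $n$, and $q<\infty$, so
\begin{equation}\label{eq:manyup}
\Lc_q(\Phi z)\le Cn^{-(K+1)/2}\qquad(z\in\Zc_r).
\end{equation}

\emph{Step 3: lower bound.}
Put $b_n:=n^{-K/2-1/4}$. We show that if $\psi_n\in\St_r$ are states of $n$ modes with $\Lc_1(\psi_n)\le b_n$, then $\dist(\psi_n,\Phi\Zc_r)\to0$.

Let $\Gamma(\zeta):=(n/\pi)^ne^{-n|\zeta|^2}$ and $T:=(1-1/n)^{\hat N}$. For multi-indices $\mu,\nu$ on the first three modes with $d:=|\mu|+|\nu|\le K$, we have
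\begin{equation}\label{eq:gauss}
\hat a^{*\mu}\,T\,\hat a^\nu=\int_{\C^n}e^{|\zeta|^2/2}\,V(\xi)\,(-\partial_\zeta)^\mu\partial_{\bar\zeta}^\nu\Gamma(\zeta)\,d\zeta .
\end{equation}
Indeed, both sides are bounded operators, and both have expectation $\bar\alpha^\mu\alpha^\nu e^{-|\alpha|^2/n}$ in the coherent state of amplitude $\alpha$. The derivative of $\Gamma$ in \eqref{eq:gauss} has modulus at most $Cn^{d/2}(1+\sqrt n\,|\zeta'|)^d\,\Gamma$. Each fixed moment of $e^{|\zeta|^2/2}(1+\sqrt n\,|\zeta'|)^d$ under $\Gamma$ is bounded for large $n$. Moreover $|Z|\le2$, and $\int|Z|\,\Gamma\le\sqrt2\,b_n$ by \eqref{eq:moyal}. Apply H\"older's inequality with the exponent $e>1$ for which $b_n^{1/e}=n^{-K/2-1/8}$. This gives
\begin{equation}\label{eq:moments}
|\tr(\Delta\,\hat a^{*\mu}T\hat a^\nu)|\le Cn^{(d-K)/2-1/8}.
\end{equation}
Put $\tilde\psi_n:=T^{1/2}\psi_n$. Since $\hat a^{*\mu}T\hat a^\nu=(1-1/n)^{-d/2}\,T^{1/2}\hat a^{*\mu}\hat a^\nu T^{1/2}$, all moments of $\tilde\psi_n$ up to degree $K$ converge to those of $\phi$.

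The case $d=0$ of \eqref{eq:moments} gives $n\tr(\rho_{\psi_n}(1-T))\to\ip\phi{\hat N\phi}$. Since $(1-T^{1/2})^2\le1-T$, it follows that $\|\psi_n-\tilde\psi_n\|\to0$. Since $\hat NT\le n(1-T)$, the total photon number of $\tilde\psi_n$ is at most $\ip\phi{\hat N\phi}+o(1)$. The first three modes already account for this amount, so the photon number in the other modes tends to zero.

Let $\hat M:=1+\hat N_1+\hat N_2+\hat N_3$. The polynomial $\hat M^{L-2|\Sigma|}\prod_{s\in\Sigma}|\mathbf N-Ls|^2$ has degree $K$ and annihilates $\phi$. It is at least a positive multiple of $\hat M^L$ where $\mathbf N\notin L\Sigma$. Let $\Pi$ be the projection onto the span of the $h_{Ls}$. Together with the preceding paragraph, we obtain $\|\hat M^{L/2}(1-\Pi)\tilde\psi_n\|\to0$. Every polynomial of degree at most $K$ is bounded as a form by $\hat M^L$. So every limit point of the finite-dimensional sequence $\Pi\tilde\psi_n$ has the moments of $\phi$ up to degree $K$, and it lies in $\Phi\Zc_r$ by Step~1. This proves the claim.

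\emph{Step 4: the trap.}
For $z\in\Zc'$ we have $\ip\phi{\Phi z}=\frac1m\sum_jz_j=0$. So $\Phi\Zc'$ is at distance $\sqrt2$ from $\Phi\Zc''$, which represents the target. Let $\Uc$ be the $\epsilon$-neighborhood of $\Phi\Zc'$ in $\St_r$, where $\epsilon<\min\{\sqrt\delta,\frac12\}$. The fidelity is less than $\delta$ on $\Uc$. By Step~3, the loss exceeds $b_n$ on $\partial\Uc$ for large $n$. By \eqref{eq:manyup}, the loss on $\Phi\Zc'$ is at most $Cn^{-1/4}b_n$, which is less than $b_n/H$ for large $n$.
\end{proof}

\section{Proofs for finite width and the example}\label{sec:proofs4}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
The span of the $\varphi_{c_j}$ is dense in $\Qs_1$. Indeed, a continuous functional that annihilates it is a tempered distribution whose convolution with $\varphi_0$ vanishes, and $\hat\varphi_0$ has no zeros. So there are points $\omega_m$ with centers $(c_1,\dots,c_m)$ such that $\psi_{\omega_m}\to\psi_0$ in $\Qs_1$. In the same way the target can be approximated in $\Qs_{1/2}$, which by \eqref{eq:cont} gives points of loss less than $\ell/2$.

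By \eqref{eq:cont}, for large $m$ and all $\omega$ near $\omega_m$ we have $\psi_\omega\in\Uc$ and $H\Lc_q(\psi_\omega)<\inf_{\partial\Uc}\Lc_q$. A path that leaves $\Uc$ must meet $\partial\Uc$, so the first assertion follows.

For fixed centers, the states of the network form a compact sphere. The loss attains its minimum on the intersection of this sphere with $\overline\Uc$. That minimum is attained in $\Uc$ and is at least $\ell$. This proves the second assertion.

If the third assertion failed for infinitely many $m$, there would be states in $\Uc$ with fidelity at least $\delta$ and loss at most $\Lc_q(\psi_0)+o(1)$. By Lemma~\ref{lem:compact} they would have a limit in $\overline\Uc$ with loss at most $\Lc_q(\psi_0)$. This limit lies in $\Uc$, which contradicts Theorem~\ref{thm:C}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cat}]
In \eqref{eq:energy} take $f_j=h_0/\sqrt3$. Then $\|o_{jk}\|_\infty=\frac13$ and $|\ba_j-\ba_k|=\sqrt3$, so
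\[
\Ec(z)=\frac4{3\sqrt3\,\pi}\max_{j<k}|z_j-z_k| .
\]
Let $\Omega$ be the set of triples on the unit circle that have a given cyclic orientation and cut the circle into three arcs of length less than $\pi$. The longest arc has length at least $2\pi/3$. So the maximum is at least $\sqrt3$ on $\overline\Omega$, with equality exactly for equilateral triples. On $\partial\Omega$ two of the points are antipodal, and the maximum is $2$. Apply Lemma~\ref{lem:sync} to each of the two orientations.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{On the earlier landscape theorems.}
Our results are consistent with those of \citet{kajisaA,kajisaB}, and they show that those results do not extend to a global guarantee. In Proposition~\ref{prop:cat}, the limiting energy is minimized where three directions tie, so nondifferentiable points cannot be ignored. The generic targets of Theorem~\ref{thm:B} are not subject to an exponential moment bound. Such a bound does not restore a global guarantee either: traps persist under perturbation, so the targets with traps in Theorems~\ref{thm:A} and~\ref{thm:C} can be taken to be finite superpositions of Fock states.

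\paragraph{The source of the traps.}
The traps do not come from a lack of information. By \eqref{eq:moyal}, the slices determine the fidelity of every state with the target, and the fidelity has no spurious local maxima. Nor are there traps among all density operators, where $\Lc_q$ is convex. They come from combining a rank constraint with a loss that weights different coherences very unequally.

\paragraph{Open points.}
We do not know whether one mode admits traps far from the target when $q\le r$. This includes the sliced loss over pure states. The local minimizers are obtained by compactness, and we have not shown that they have finite energy. For trainable centers we prove confinement, but not that a minimum is attained. Finally, it would be useful to know the smallest rank that removes all traps for targets with at most $N$ photons, when the model has the same cutoff. Rank $N+1$ suffices by convexity. Truncating the targets and base points of Theorem~\ref{thm:A} shows that the required rank is unbounded in $N$, but our construction gives no useful rate.

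\begin{thebibliography}{99}\small

\bibitem[Alaifari et~al.(2019)]{adgy}
R.~Alaifari, I.~Daubechies, P.~Grohs, and R.~Yin. Stable phase retrieval in infinite dimensions. \emph{Found. Comput. Math.} 19, 2019.

\bibitem[arXiv:2612.44910(2026)]{swcrit}
Smooth and stable spurious critical points of the sliced-Wasserstein loss. Preprint, arXiv:2612.44910.

\bibitem[Burer and Monteiro(2003)]{bm}
S.~Burer and R.~D.~C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.} 95, 2003.

\bibitem[Cai et~al.(2026)]{cai}
J.-F. Cai, Z.~Jin, T.~Wu, and R.~Xia. Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns. arXiv:2609.30825, 2026.

\bibitem[D'Ariano et~al.(1994)]{dariano}
G.~M. D'Ariano, C.~Macchiavello, and M.~G.~A. Paris. Detection of the density matrix through optical homodyne tomography without filtered back projection. \emph{Phys. Rev. A} 50, 1994.

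\bibitem[Fefferman(1971)]{fefferman}
C.~Fefferman. The multiplier problem for the ball. \emph{Ann. of Math.} 94, 1971.

\bibitem[Folland(1989)]{folland}
G.~B. Folland. \emph{Harmonic Analysis in Phase Space}. Princeton University Press, 1989.

\bibitem[Grohs and Rathmair(2019)]{grohs}
P.~Grohs and M.~Rathmair. Stable Gabor phase retrieval and spectral clustering. \emph{Comm. Pure Appl. Math.} 72, 2019.

\bibitem[Kajisa(2026a)]{kajisaA}
T.~Kajisa. In \emph{NeurIPS}, 2026. Theorem~2.12, cited as reported in Section~1 of arXiv:2611.40603.

\bibitem[Kajisa(2026b)]{kajisaB}
T.~Kajisa. Stationary points of sliced $\mathcal W_1$ tomography with neural quantum states: finite and infinite width for networks of Gaussian units with trainable centers. arXiv:2611.40603, 2026.

\bibitem[Kajisa(2026c)]{kajisaC}
T.~Kajisa. Rank-one factored gradient descent without restricted isometry: application to quantum pure state tomography on multi-qubits. arXiv:2610.34696, 2026.

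\bibitem[Kapovich and Millson(2002)]{km}
M.~Kapovich and J.~J. Millson. Universality theorems for configuration spaces of planar linkages. \emph{Topology} 41, 2002.

\bibitem[Markdahl et~al.(2018)]{markdahl}
J.~Markdahl, J.~Thunberg, and J.~Gon\c{c}alves. Almost global consensus on the $n$-sphere. \emph{IEEE Trans. Automat. Control} 63, 2018.

\bibitem[McRae and Boumal(2024)]{mcrae}
A.~D. McRae and N.~Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. \emph{SIAM J. Optim.} 34, 2024.

\bibitem[O'Carroll et~al.(2022)]{ocarroll}
L.~O'Carroll, V.~Srinivas, and A.~Vijayaraghavan. The Burer--Monteiro SDP method can fail even above the Barvinok--Pataki bound. In \emph{NeurIPS}, 2022.

\bibitem[Rudin(1980)]{rudin}
W.~Rudin. \emph{Function Theory in the Unit Ball of $\C^n$}. Springer, 1980.

\bibitem[Sawyer(1987)]{sawyer}
E.~Sawyer. Families of plane curves having translates in a set of measure zero. \emph{Mathematika} 34, 1987.

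\bibitem[Sun et~al.(2018)]{sun}
J.~Sun, Q.~Qu, and J.~Wright. A geometric analysis of phase retrieval. \emph{Found. Comput. Math.} 18, 2018.

\bibitem[Venturi et~al.(2019)]{venturi}
L.~Venturi, A.~S. Bandeira, and J.~Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{J. Mach. Learn. Res.} 20, 2019.

\bibitem[Waldspurger and Waters(2020)]{ww}
I.~Waldspurger and A.~Waters. Rank optimality for the Burer--Monteiro factorization. \emph{SIAM J. Optim.} 30, 2020.

\bibitem[White(1988)]{white}
B.~White. Homotopy classes in Sobolev spaces and the existence of energy minimizing maps. \emph{Acta Math.} 160, 1988.

\bibitem[Wiley et~al.(2006)]{wiley}
D.~A. Wiley, S.~H. Strogatz, and M.~Girvan. The size of the sync basin. \emph{Chaos} 16, 2006.

\end{thebibliography}

\end{document}
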